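# Competitive Average-Reward Decentralized MDPs without Aperiodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Petrik and Zilberstein solved average-reward decentralized MDPs with aperiodic local processes by mathematical programs of polynomial size, and remarked that the method carries over to competing agents. We determine the complexity of the two-agent zero-sum problem when aperiodicity is dropped and policies may use the whole local history. With aperiodicity, the problem is solvable in polynomial time. Without it, the problem is EXPTIME-complete. Unconditionally, its deterministic time complexity on $n$ states is $2^{\Theta(\sqrt{n\log n})}$, up to factors polynomial in the input length $N$. For rewards in $[-1,1]$, approximating the value within $N^{-c}$ is PSPACE-complete for every $c>0$. Any constant error can be achieved in time $N^{O(\log N)}$, which is nearly optimal under the Exponential Time Hypothesis. Both lower bounds for approximation hold even when one agent makes no decisions.

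## 1 Introduction

Many multi-agent systems consist of devices that evolve independently, observe only themselves, and interact through a joint reward. Such systems are modeled by transition-independent decentralized Markov decision processes [Becker *et al.*, 2004]. The two-agent average-reward version, the DEC$_2$-MDP, was introduced in [Petrik and Zilberstein, 2007]. That paper proves that finding an optimal stationary joint policy is NP-complete, and it solves the problem by a mixed integer linear program (MILP). It adopts aperiodicity of the local processes as a simplifying assumption, and it notes that the formulation extends to competing agents.

This paper shows that for competing agents the assumption is essential. An agent that settles into a periodic class keeps a permanent trace of the time at which it did so. Several classes together can record an exponentially large number. We use the elapsed time as a counter that restarts a long computation, and as a memory that holds the transcript of an interactive proof. Figure 1 lists the resulting lower bounds and the algorithms that match them.

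| Additive error | Lower bound | Upper bound |
|---|---|---|
| $0$ | EXPTIME-hard; time $2^{\Omega(\sqrt{n\log n})}$ | time $2^{O(\sqrt{n\log n})}\mathrm{poly}(N)$ |
| $N^{-c}$ | PSPACE-hard | polynomial space |
| constant $\varepsilon<1/2$ | time $N^{(\log N)^{1-o(1)}}$ under ETH | time $N^{O(\log N/\varepsilon^2)}$ |

Figure 1: Computing the value of a zero-sum DEC$_2$-MDP with $n$ states, input length $N$, rewards in $[-1,1]$, and unrestricted policies. ETH is the Exponential Time Hypothesis.

The closest earlier work on this game is [Altman *et al.*, 2005], which gives a linear program for unichain processes with side constraints. Periodicity is central in [Flesch *et al.*, 2009], but there the agents observe the joint state, and stationary policies are optimal in the zero-sum case. We know of no earlier superpolynomial lower bound for the zero-sum game with private states, and of no algorithm for its general multichain periodic case.

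The closest hardness result is that of [Balaji *et al.*, 2019]: recognizing an exactly optimal first action in an MDP is EXPTIME-complete when a finite horizon is given in binary. Our bound for exact values adapts their idea of computing with differences of optimal values to a problem that has no horizon. The bounds for approximation require different constructions. Other borrowed ideas are credited where they are used.

The main contribution of this paper is the classification in Figure 1. Section 2 defines the problem. Section 3 shows that the value exists and is attained with finite memory. Section 4 proves the lower bounds, and Section 5 gives the algorithms. The lower bounds use multichain periodic processes and unrestricted policies, so they do not conflict with the NP-completeness theorem cited above.

## 2 Competitive Average Reward DEC-MDPs

This section defines the game and the parameter that governs its complexity.

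**Definition 2.1.** A *competitive DEC$_2$-MDP* consists of:

- two finite local processes $(S_i,A_i,P_i,\alpha_i)$, $i=1,2$, with transition probabilities $P_i(s'\mid s,a)$ and initial distributions $\alpha_i$; and
- a reward $R(s_1,a_1,s_2,a_2)\in[-1,1]$, which agent 1 maximizes and agent 2 minimizes.

The available actions may depend on the state. All data are rational and listed explicitly in binary. We write $N$ for the input length and $n=|S_1|+|S_2|$. An agent is *passive* if it has one action in every state. When agent 2 is passive, the competitive and cooperative problems coincide: both ask for a best response to a fixed stationary policy.

A *policy* maps an agent's own history to a distribution over actions. The agents move and randomize independently. If $\mu_t$ and $\nu_t$ are the distributions of their state-action pairs at time $t$, the expected reward at that time is therefore $\mu_t^TR\nu_t$. A *controller* is a policy with finitely many memory states, which draws its action and next memory state according to the current memory state and local state.

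**Definition 2.2.** Let $\bar r_\tau=\frac1\tau\sum_{t<\tau}\mu_t^TR\nu_t$. A number $g^*$ is the *value* if agent 1 can ensure $\liminf\bar r_\tau\ge g^*$ and agent 2 can ensure $\limsup \bar r_\tau\le g^*$, each against all opposing policies. Policies that do so are *optimal*.

An *end component* of a local process is a set of states, with a nonempty set of actions at each, whose transition graph is closed and strongly connected. The maximal end components (MECs) are disjoint and computable in polynomial time [de Alfaro, 1997]. A state-action pair is *internal* if it belongs to a MEC, and *external* otherwise. The *period* $d_C$ of a MEC $C$ is the greatest common divisor of its cycle lengths.

**Definition 2.3.** The *joint period* $L$ is the least common multiple of the periods of all MECs of both agents.

The periods sum to at most $n$, so $L\le 2^{O(\sqrt{n\log n})}$ by the bound of [Landau, 1903] on the order of a permutation. A stationary policy that stays in $C$ has a recurrent class whose period is a multiple of $d_C$. Hence $L=1$ if every stationary policy induces an aperiodic chain. If both processes are unichain, each has one MEC and $L\le n^2$.

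Periods arise, for example, when a transmitter and a jammer share a channel and each can lock into frames of several lengths. The reward then depends on how the frames are aligned. In the simplest case, both agents alternate between two states, and the reward is 1 when the states agree. The gain is 0 or 1, whereas the product of the limiting distributions gives $1/2$.

## 3 Basic Properties

In this section we reduce the game to a bilinear problem over two polytopes.

For an integer $D\ge1$, the *$D$-clocked* version of a local process has states $v=(s,j)\in S\times\mathbb Z_D$. The clock $j$ starts at 0 and advances by one at each step. For a vector $p$ indexed by its state-action pairs, define

$$(Bp)(v)=\sum_a p(v,a),\qquad (Tp)(v')=(Bp)(v')-\sum_{v,a}P(v'\mid v,a)\,p(v,a).$$

The *frequency vector* of a policy up to time $\tau$ lists the expected fraction of the first $\tau$ steps spent in each pair. We use the following known result.

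**Theorem 3.1** [Hordijk and Kallenberg, 1984]**.** *In a finite MDP with initial distribution $\alpha$, the limit points of the frequency vectors of all policies form the polytope*

$$\{p\ge0:\ Tp=0,\ \ Bp+Tq=\alpha\text{ for some }q\ge0\}.\tag{3.1}$$

*It is the convex hull of the limiting frequency vectors of the deterministic stationary policies.*

Let $X_D$ and $Y_D$ be the polytopes (3.1) of the two $D$-clocked processes. Write $p^{(j)}$ for $D$ times the block of $p$ with clock $j \bmod D$. For $p$ in (3.1), this is a probability vector, and we identify $p$ with the periodic sequence $(p^{(j)})_j$. Define

$$F(x,y)=\frac1D\sum_{j\in\mathbb Z_D}(x^{(j)})^TR\,y^{(j)},\qquad g_D=\max_{x\in X_D}\min_{y\in Y_D}F(x,y).$$

Every $p\ge0$ with $Tp=0$ vanishes on external pairs. Indeed, summing over the clock gives an invariant measure of a stationary policy. Such a measure is carried by recurrent classes, which are end components.

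The next lemma describes how an agent can adjust its timing inside a MEC. We write $e_v$ for a unit vector.

**Lemma 3.2.** *Let $C$ be a MEC and $D$ a multiple of $d_C$. The walk on $C\times\mathbb Z_D$ that chooses uniformly among the actions of $C$ has no transient states. Call its recurrent classes* tracks. *There is $H\le D^2\,2^{\mathrm{poly}(N)}$ such that:*

1. *$(s,j)$ and $(s,j+d_C)$ lie on the same track;*
2. *expected hitting times within a track are at most $H$;*
3. *every vector $b$ that is supported on one track and sums to zero equals $Tq$ for some $q\ge0$ with $\|q\|_1\le H\|b\|_1$.*

*Proof.* Let $Q$ be the transition matrix of the walk on $C$, and $\pi$ its stationary distribution. The measure $\pi(s)/D$ is invariant on $C\times\mathbb Z_D$ and has full support, so no state is transient.

Every large multiple of $d_C$ is the length of a closed walk at $s$. Some such length is congruent to $d_C$ modulo $D$, which proves (1).

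Let $\eta\ge2^{-\mathrm{poly}(N)}$ be the least positive value of $\pi(s)Q(s,s')$. Each edge of a track has stationary frequency at least $\eta/D$. The expected time from its tail to its head is thus at most $D/\eta$. A track has at most $nD$ states, so (2) holds with $H=nD^2/\eta$.

The expected state-action counts $q$ of the walk from $v$ until it first hits $v'$ satisfy $Tq=e_v-e_{v'}$ and $\|q\|_1\le H$. The vector $b$ is a nonnegative combination of such differences, with total weight $\|b\|_1/2$. This proves (3). □

Frequencies alone do not determine the reward, because the opponent can exploit oscillations that they average out. With the clock $L$, those oscillations can be removed.

**Lemma 3.3.** *For every $x\in X_L$, some controller with $\mathrm{poly}(N,L)$ memory states satisfies $\mu_t-x^{(t)}\to0$. The same holds for $Y_L$.*

*Proof.* The controller can mix policies at time 0. By Theorem 3.1 and Carathéodory's theorem, we may therefore assume that $x$ comes from a deterministic stationary policy $f$ of the $L$-clocked process.

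Follow $f$ until it first reaches one of its recurrent states $(s,j)$. Let $D$ be the period of that recurrent class. Then $L\mid D$ and $D\le nL$. The class projects to an end component, so $s$ lies in a MEC $C$.

Draw $J$ uniformly from the elements of $\mathbb Z_D$ that are congruent to $j$ modulo $L$. Walk uniformly in $C$ until the state is $s$ and the time is $J$ modulo $D$. This happens almost surely by Lemma 3.2, since $d_C\mid L$. From then on, follow $f$. The memory needed is polynomial in $N$ and $L$.

Let $\rho_u$ be the distribution of the unclocked state-action pair $u$ steps after $f$ starts at $(s,j)$. There is a $D$-periodic sequence $\bar\rho$ with $\rho_u-\bar\rho_u\to0$. Conditionally on $(s,j)$, dominated convergence gives

$$\mu_t-\frac LD\sum_{J\equiv j\ (\mathrm{mod}\ L)}\bar\rho_{t-J}\ \to\ 0.$$

The subtracted term is $L$ times block $t\bmod L$ of the limiting frequency vector of $f$ started at $(s,j)$. Averaging over $(s,j)$ gives $x^{(t)}$. □

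**Theorem 3.4.** *Every competitive DEC$_2$-MDP has the value $g^*=g_L$. Both agents have optimal controllers with $\mathrm{poly}(N,L)$ memory states.*

*Proof.* By the minimax theorem, $F$ has a saddle point $(x^*,y^*)$ on $X_L\times Y_L$. Let agent 1 realize $x^*$ as in Lemma 3.3. Against any policy with frequency vectors $y_\tau$, we have $\bar r_\tau=F(x^*,y_\tau)+o(1)$. All limit points of $y_\tau$ lie in $Y_L$, so $\liminf\bar r_\tau\ge g_L$. The argument for agent 2 is symmetric. □

## 4 Lower Bounds

In this section we prove the three lower bounds of Figure 1. The reductions store information in the residues of the time modulo distinct primes, a device that goes back to [Stockmeyer and Meyer, 1973].

### 4.1 Betting on the Time

A *betting process* with a finite set $\mathcal D$ of moduli is an MDP whose terminal states are a *sink* and the *bets* $(d,k)$, for $d\in\mathcal D$ and $k\in\mathbb Z_d$. The agent *wins* if it arrives at a bet $(d,k)$ at a time $t\equiv k\pmod d$. In particular, the bet $(1,0)$ always wins.

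**Lemma 4.1.** *A betting process with $s$ states other than bets yields a DEC$_2$-MDP with $s+2\sum_{d\in\mathcal D}d$ states, rewards in $\{0,1\}$, and a passive agent 2. Under every policy, $\bar r_\tau$ converges to the winning probability divided by $|\mathcal D|$.*

*Proof.* Agent 1 runs the betting process, and after reaching a bet it keeps moving from $(d,k)$ to $(d,k+1)$. Agent 2 is a *clock*: it starts at $(d,0)$ for a uniformly random $d\in\mathcal D$ and moves in the same way. The reward is 1 when the two labels are equal. After a winning bet, they are equal forever with probability $1/|\mathcal D|$. Without one, they are never equal. □

By Chebyshev's estimates, the primes up to $y$ have product $2^{\Theta(y)}$ and sum $O(y^2/\log y)$. This already shows that the memory bound of Theorem 3.4 has the right exponent, up to a constant factor.

**Proposition 4.2.** *There are instances with arbitrarily large $n$ in which every optimal controller of agent 1 has $2^{\Omega(\sqrt{n\log n})}$ memory states.*

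*Proof.* Let $\mathcal D$ be the primes up to $y$, so that $L$ is their product. In its initial state, the agent may wait or go to the bet $(d,0)$ for a uniformly random $d\in\mathcal D$. It wins with probability one exactly when it almost surely arrives at a multiple of $L$. A shortest run that ends in a bet repeats no memory state. Hence an optimal controller has at least $L$ memory states. Finally, $\sqrt{n\log n}=O(y)$. □

### 4.2 Exact Values

We need a version of the simulation of [Siegelmann and Sontag, 1995] that has no constant terms and vanishes after halting. Write $z^+$ for the coordinatewise maximum of $z$ and $0$.

**Lemma 4.3.** *For every deterministic one-tape Turing machine there are a rational square matrix $W$ and a coordinate $\mathrm{acc}$ with the following property. From an input one can compute in polynomial time a rational vector $z_0$ with entries in $[0,1]$. If the machine halts after $t^*$ steps, then the sequence $z_{\tau+1}=(Wz_\tau)^+$ vanishes for $\tau\ge4t^*+4$, and $z_\tau(\mathrm{acc})>0$ for some $\tau$ if and only if the machine accepts.*

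*Proof.* Let the tape alphabet be $\{0,\dots,b-1\}$, with blank $0$. Encode a half-tape $c_1c_2\dots$ as $\sum_i2c_i(2b)^{-i}\in[0,1)$. A configuration consists of indicators $\chi_q$ of the control states, the code $r$ of the tape from the scanned cell rightward, and the code $l$ of the rest, read leftward. We use $o=\sum_q\chi_q$ in place of the constant 1.

One step is computed by four layers of gates, each gate being the positive part of a linear form. Layer 0 holds the configuration. All gate values are nonnegative, so they can be copied to later layers as needed.

Layer 1 computes $(2br-io)^+$ and $(2bl-io)^+$ for $-1\le i\le 2b$. The first symbol $c_1$ encoded by $r$ satisfies

$$[c_1\ge c]=(2br-(2c-1)o)^+-(2br-2co)^+.$$

The same formula applies to the first symbol $c_1'$ encoded by $l$. Hence the indicators of these two symbols are linear forms in layer 1.

Layer 2 computes $\chi_\gamma=(\chi_q+[c_1=c]+[c_1'=c']-2o)^+$ for each triple $\gamma=(q,c,c')$ with $q$ not halting.

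Given $\gamma$, each of the two new tape codes is a linear form $\Lambda_\gamma(l,r,o)$. Let $\kappa$ bound all these forms on the unit cube. Layer 3 computes $(\Lambda_\gamma-\kappa(o-\chi_\gamma))^+$, which is the new code if $\gamma$ is the current triple and 0 otherwise.

Summing these gates over $\gamma$ gives the next tape codes. Summing the $\chi_\gamma$ that lead to each control state gives the next indicators. These sums feed back into layer 0.

There are no constant terms, so only layer $\tau\bmod4$ is nonzero in $z_\tau$. After a halting configuration, all $\chi_\gamma$ vanish, and so does everything from layer 3 on. Take $\mathrm{acc}$ to be the indicator of the accepting state in layer 0. □

**Theorem 4.4.** *Deciding whether $g^*>0$ is EXPTIME-complete. Moreover, there is $c>0$ such that no deterministic algorithm decides it in time $2^{c\sqrt{n\log n}}\mathrm{poly}(N)$. Both statements hold with rewards in $\{-1,0,1\}$ and at most two actions per state.*

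*Proof.* Membership follows from Theorem 5.1 below. For hardness, take a machine that halts on the input $\omega$ within $t^*$ steps. Let $W\in\mathbb Q^{k\times k}$ and $z_0$ be as in Lemma 4.3. Let $d_1,\dots,d_m$ be the first $m$ primes, with $m$ least such that their product $L$ is at least $4t^*+5$.

We build a betting process with moduli $1,d_1,\dots,d_m$ whose Bellman equations run the machine backward in time. As in [Balaji *et al.*, 2019], signed quantities are represented relative to a common offset.

Let $U$ consist of states $0,1,\dots,k$, a state $*$, the sink, and the bets $(1,0),(d_1,0),\dots,(d_m,0)$. Each of the states $0,\dots,k,*$ has an action that moves uniformly to $U$. The states $1,\dots,k,*$ also have a second action. Its distribution is the uniform one plus $\theta$ times the zero-sum vector

$$\begin{aligned}
&\sum_{j=1}^kW_{ij}(e_j-e_0)+z_0(i)(e_*-e_0)&&\text{at state }i,\\
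&\sum_{j=1}^m(e_{(d_j,0)}-e_{\rm sink})-(m-1)(e_{(1,0)}-e_{\rm sink})&&\text{at state }*.
\end{aligned}$$

Choose a rational $\theta>0$ of polynomial length for which these are probability distributions and $\theta\|W\|_\infty<1$.

Let $V_t(s)$ be the optimal winning probability from $s$ at time $t$, and let $\Delta_t(s)=V_t(s)-V_t(0)$. Write $\Delta_t$ for the vector of coordinates $1,\dots,k$. The Bellman equations give

$$\Delta_t(*)=\theta\Big(\sum_j[d_j\mid t+1]-(m-1)\Big)^+=\theta\,[L\mid t+1],$$

$$\Delta_t=\theta\big(W\Delta_{t+1}+\Delta_{t+1}(*)\,z_0\big)^+.\tag{4.1}$$

Equation (4.1) is a contraction, so it has only one bounded solution. That solution is

$$\Delta_t=\theta^{\tau+2}z_\tau,\qquad \tau=(-2-t)\bmod L.$$

For $\tau\ge1$, this satisfies (4.1) because $\Delta_{t+1}(*)=0$ and $z_\tau=(Wz_{\tau-1})^+$. For $\tau=0$, it does so because $\Delta_{t+1}(*)=\theta$ and $z_{L-1}=0$.

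Add two states $\sigma_1$ and $\sigma_2$, each of which stays in place with probability $1/2$. Otherwise, $\sigma_1$ moves to $\mathrm{acc}$ and $\sigma_2$ moves to $0$. Then

$$V_0(\sigma_1)-V_0(\sigma_2)=\sum_{t\ge1}2^{-t}\Delta_t(\mathrm{acc}),$$

which is positive if the machine accepts and zero otherwise.

Now give each agent both processes of Lemma 4.1. With probability $1/2$, agent $i$ starts as a bettor at $\sigma_i$, and otherwise it starts as a clock. The reward is $1$ when agent 1's bet matches agent 2's clock, $-1$ when agent 2's bet matches agent 1's clock, and $0$ otherwise. Each agent does best by maximizing its own winning probability, so

$$g^*=\frac{V_0(\sigma_1)-V_0(\sigma_2)}{4(m+1)}.$$

For $t^*=2^{\mathrm{poly}(|\omega|)}$, the reduction takes polynomial time. This proves EXPTIME-hardness.

By the time hierarchy theorem [Hartmanis and Stearns, 1965], some language is decided by a one-tape machine in time $2^{O(|\omega|)}$ but by no multitape machine in time $O(2^{|\omega|})$. For that machine, $k$ is constant and $d_m=O(|\omega|)$. Thus $n=O(|\omega|^2/\log|\omega|)$, so $\sqrt{n\log n}=O(|\omega|)$, while $N=\mathrm{poly}(|\omega|)$. For small enough $c$, an algorithm with the stated running time would decide the language in time $O(2^{|\omega|})$. □

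Whether a MILP has a positive optimum can be decided in NP. Therefore, unless NP = EXPTIME, no MILP constructible in polynomial time computes the value of every competitive DEC$_2$-MDP.

### 4.3 Inverse-Polynomial Error

The gap in Theorem 4.4 can be doubly exponentially small. To obtain a large gap, we write an interactive proof into the digits of the time, starting with the most significant digit. Interactive proofs were used earlier to show PSPACE-hardness of approximation, for instance in [Condon *et al.*, 1997].

**Theorem 4.5.** *For every constant $c>0$, it is PSPACE-hard to distinguish $g^*\ge\vartheta+N^{-c}$ from $g^*\le\vartheta$, given an instance and a rational $\vartheta$. This holds with rewards in $\{0,1\}$ and a passive agent 2.*

*Proof.* Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error $1/2$ [Shamir, 1992; Fürer *et al.*, 1989]. Let the prover finish by sending the values of all gates of the verifier.

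From an input we thus obtain, in polynomial time, a 3-CNF formula $\Phi$ whose variables $\xi_k,\dots,\xi_1$ are set in this order. Some are set by fair coins, and the others by a prover who sees the earlier ones. On a yes-instance, the prover can satisfy $\Phi$ for all outcomes of the coins. On a no-instance, it succeeds with probability at most $1/2$.

Let $\ell$ be $k$ times the number of literal occurrences in $\Phi$, and put

$$\delta=\frac1{4\ell},\qquad M=\frac{168k}{\delta}.$$

Let $d_1,\dots,d_k$ be the first $k$ primes above $M^3$. We build a betting process with moduli $1,d_1,\dots,d_k$. Put $L_j=d_1\cdots d_j$ and $\varphi_j(t)=t/L_j\bmod1$. Distances between such numbers are measured on the circle $\mathbb R/\mathbb Z$.

*Writing the variables.* The process starts in $\sigma_k$ and passes through $\sigma_{k-1},\dots,\sigma_0$. At $\sigma_j$, for $j\ge1$, the action *wait* moves to $\sigma_{j-1}$ with probability $\lambda_j=1/(ML_j)$ and otherwise stays. If $\xi_j$ belongs to the prover, a second action moves to $\sigma_{j-1}$ at once.

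Let $t_j$ be the time of arrival in $\sigma_{j-1}$. We say that $\xi_j$ is *written* as 0 if $\varphi_j(t_j)\in[0,1/2)$, and as 1 otherwise. Two facts hold under every policy.

(a) If $\xi_j$ is a coin, then given the history up to arrival in $\sigma_j$, the residue $t_j\bmod L_j$ is within total variation distance $1/M$ of uniform. Indeed, the probabilities of the residues are proportional to $(1-\lambda_j)^i$ for $0\le i<L_j$. Each is therefore at least $(1-1/M)/L_j$.

(b) The expectation of $t_1-t_j$ is at most $M\sum_{i<j}L_i\le2L_j/M^2$. By Markov's inequality, with probability at least $1-2k/M$ we have $t_1-t_j\le L_j/M$ for all $j$. Call such a run *stable*.

*Reading the variables.* We recover leading digits from residues by partial fractions, as in division circuits [Hesse *et al.*, 2002]. There are integers $a_{ji}$, computable in polynomial time, with

$$\varphi_j(t)=\sum_{i\le j}\frac{(a_{ji}t)\bmod d_i}{d_i}\pmod 1.$$

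Round each term down to a multiple of $1/(kM)$, and call the resulting sum modulo one $\tilde\varphi_j(t)$. It is within $1/M$ of $\varphi_j(t)$.

The literal $\neg\xi_j$ is *confirmed* at $t$ if $\tilde\varphi_j(t)\in(\frac2M,\frac12-\frac2M)$. The literal $\xi_j$ is confirmed if $\tilde\varphi_j(t)\in(\frac12+\frac2M,1-\frac2M)$. Let $\Psi(t)$ be the statement that every clause has a confirmed literal.

In a stable run, $\tilde\varphi_j(t_1)$ is within $2/M$ of $\varphi_j(t_j)$. Hence every literal confirmed at $t_1$ is true as written. Conversely, a true literal of $\xi_j$ is confirmed if $\varphi_j(t_j)$ is farther than $4/M$ from both $0$ and $1/2$.

A layered branching program of polynomial size evaluates $\Psi(t)$ with exactly $\ell$ queries to the residues $t\bmod d_i$. It reads all $k$ residues for each literal occurrence, storing a rounded partial sum and two flags.

*Testing the formula.* The remaining states are the nodes of this program, starting with $\sigma_0$. Suppose the $r$-th query asks for $t_1\bmod d$. The agent announces an answer $a\in\mathbb Z_d$ as its action.

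With probability $1/(2\ell)$, the process *audits* the answer by moving to the bet $(d,a+r)$. It arrives there at time $t_1+r$, so this bet wins exactly when the answer is true. Otherwise, the process follows the program. Acceptance leads to $(1,0)$ and rejection to the sink.

If $\Psi(t_1)$ holds, truthful answers win surely. Suppose it fails, and fix the agent's random choices, so that its answers form a fixed sequence until an audit occurs. The probability of avoiding audits up to any given point is at least $1/2$. A false answer is therefore audited with probability at least $\delta$. If all answers are true, the sink is reached with probability at least $1/2$. In either case, the agent loses with probability at least $\delta$.

*Yes-instances.* The agent follows the prover's winning strategy. To write 0 or 1, it waits fewer than $L_j$ steps so as to make $t_j\bmod L_j$ equal to $\lfloor L_j/4\rfloor$ or $\lfloor3L_j/4\rfloor$. The wait ends prematurely with probability at most $1/M$.

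By (a), the number $\varphi_j(t_j)$ of a coin falls within $4/M$ of $0$ or $1/2$ with probability at most $16/M+2/L_j+1/M\le19/M$. Together with (b), this shows that the agent loses with probability at most $21k/M=\delta/8$.

*No-instances.* Consider the prover's optimal success probability given the variables written so far. It starts at no more than $1/2$, and it cannot increase when a prover variable is written. By (a), a coin is written as 1 with conditional probability within $2/M$ of $1/2$. Each coin therefore raises the expected success probability by at most $2/M$.

Thus the written assignment satisfies $\Phi$ with probability at most $1/2+2k/M$. By (b), $\Psi(t_1)$ fails with probability at least $1/2-4k/M\ge1/4$. The agent loses with probability at least $\delta/4$.

Lemma 4.1 now gives a gap of $\delta/(8(k+1))$ in the value. Adding polynomially many unreachable states makes $N^{-c}$ smaller than this gap. □

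### 4.4 Constant Error

Lemma 4.1 loses a factor $|\mathcal D|$ because a bet rarely meets the right clock. Composite periods avoid this loss at the cost of a larger instance. The construction follows the birthday repetition idea of [Aaronson *et al.*, 2014].

**Theorem 4.6.** *Assume ETH, and fix $c,\varepsilon\in(0,1)$. No deterministic algorithm distinguishes $g^*=1$ from $g^*\le\varepsilon$ in time $N^{O((\log N)^{1-c})}$. This holds with rewards in $\{0,1\}$ and a passive agent 2.*

*Proof.* Under ETH, satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$ [Impagliazzo *et al.*, 2001]. By [Dinur, 2007], such a formula can be transformed in polynomial time into one with $m$ clauses, where $\ell\le m\le\ell\,\mathrm{polylog}\,\ell$. A satisfiable formula stays satisfiable. Otherwise, every assignment violates at least $\delta m$ clauses, for an absolute constant $\delta>0$.

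Assign the first few primes to the variables, one to each. An integer makes a variable true if it is divisible by that variable's prime. Let $h=\lceil\sqrt m\log m\rceil$. For a set $I$ of $h$ clauses, let $d_I$ be the product of the primes of its variables.

Each agent has a cycle of length $d_I$ for every $I$. Agent 2 starts at position 0 of a uniformly random cycle $I'$. Agent 1 waits as long as it likes, and then moves to a state labeled by a uniformly random $I$. There it chooses a position $k\in\mathbb Z_{d_I}$. It enters cycle $I$ at $k$ if $k$ satisfies all clauses of $I$, and enters a sink otherwise.

The reward is 1 when both agents are on cycles and their positions agree modulo $\gcd(d_I,d_{I'})$. If agent 1 enters at time $t$, it earns 1 forever when $k\equiv t$ modulo this number, and 0 forever otherwise. Note that $t$ is fixed before $I$ is drawn.

If the formula is satisfiable, agent 1 chooses a satisfying $t$ and takes $k=t\bmod d_I$. Hence $g^*=1$.

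Otherwise, fix $t$. The reward is 0 whenever $I\cap I'$ contains a clause violated by $t$. By Chebyshev's inequality, $I$ contains at least $\delta h/2$ violated clauses with probability $1-O(1/h)$. The set $I'$ then misses all of them with probability at most $(1-\delta h/(2m))^h=o(1)$. Hence $g^*=o(1)$.

The instance has length $N=m^{O(h)}$, so $\log N\le\sqrt\ell\,\mathrm{polylog}\,\ell$. The stated running time would be $2^{o(\ell)}$. □

## 5 Matching Algorithms

In this section we give an algorithm for each row of Figure 1. All three are based on one linear program.

### 5.1 Linear Programming Solution

Let $r(x)$ be the vector with blocks $R^Tx^{(j)}$, so that $F(x,y)=r(x)^Ty$. Dualizing the minimization over (3.1) shows that $g_D$ is the optimum of

$$\begin{aligned}
\text{maximize}\quad&\alpha_2^Tu\\
\text{subject to}\quad&T_1x=0,\qquad B_1x+T_1q=\alpha_1,\qquad x,q\ge0,\\
&T_2^Tu\le0,\qquad B_2^Tu+T_2^Th\le r(x).
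\end{aligned}\tag{5.1}$$

This program has size $\mathrm{poly}(N,D)$. Taking $D=L$ and applying Theorem 3.4 gives the following result.

**Theorem 5.1.** *The value is rational and computable in time $\mathrm{poly}(N,L)\le2^{O(\sqrt{n\log n})}\mathrm{poly}(N)$. The time is polynomial if both processes are aperiodic under every stationary policy, or if both are unichain.*

### 5.2 Approximation in Polynomial Space

The variables of (5.1) form blocks indexed by the clock, and each constraint involves two cyclically consecutive blocks. To exploit this, we must show that polynomially many bits per variable suffice.

**Lemma 5.2.** *There is $K=2^{\mathrm{poly}(N)}$ such that, for either $L$-clocked process:*

1. *every $p$ in (3.1) has a witness $q$ with $\|q\|_1\le K$;*
2. *if $\|r\|_\infty\le1$, the program $\max\{\alpha^Tu:T^Tu\le0,\ B^Tu+T^Th\le r\}$ has an optimal solution with $\|u\|_\infty\le1$ and $\|h\|_\infty\le K$.*

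*Proof.* Nonnegative solutions of $Tp=0$ vanish on external pairs. Farkas' lemma, applied to the unclocked process, gives a vector $w$ such that $T^Tw\ge1$ on external pairs and $T^Tw\ge0$ on internal pairs. This system has polynomial size, so we may take $\|w\|_\infty\le2^{\mathrm{poly}(N)}$. Extend $w$ to the clocked process by ignoring the clock. Let $H=2^{\mathrm{poly}(N)}$ be a bound from Lemma 3.2 that holds for all MECs.

For (1), take any witness $q=q_{\rm int}+q_{\rm ext}$, split into its internal and external parts. Then

$$\|q_{\rm ext}\|_1\le w^TTq=w^T(\alpha-Bp)\le2\|w\|_\infty.$$

The vector $Tq_{\rm int}=\alpha-Bp-Tq_{\rm ext}$ has 1-norm at most $2+4\|w\|_\infty$. It is supported on the tracks and sums to zero on each. Replace $q_{\rm int}$ using Lemma 3.2(3).

For (2), there is an optimal solution in which $u$ is the vector of minimal average costs for the cost $r$ [Puterman, 2005, Chapter 9]. Thus $\|u\|_\infty\le1$ and $T^Th\le2$. Summing along the uniform walk from $v$ to $v'$ and taking expectations gives $h(v)-h(v')\le2H$ within a track.

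Shift $h$ by a constant on each track so that it lies in $[0,2H]$, and set it to 0 outside the tracks. The constraints of internal pairs are unchanged, and those of external pairs are violated by at most $2+2H$. Subtracting $(2+2H)w$ from $h$ restores feasibility. □

**Theorem 5.3.** *The value can be computed within any rational $\varepsilon>0$ in space polynomial in $N$ and the length of $\varepsilon$.*

*Proof.* Take $D=L$. Call a point of (5.1) *$\delta$-feasible* if $x,q\ge0$ and every other constraint is violated by at most $\delta$. Let $y^*\in Y_L$ be optimal for agent 2, with a witness $q^*$ from Lemma 5.2. Every $\delta$-feasible point satisfies

$$\alpha_2^Tu=(y^*)^T(B_2^Tu+T_2^Th)+(q^*)^TT_2^Tu\le F(x,y^*)+\delta(1+K).$$

Apply Lemma 5.2(2) to agent 1 with the linear cost $-F(\cdot,y^*)$. The resulting $(u',h')$ has $\alpha_1^Tu'=-g^*$, and

$$-F(x,y^*)\ge(u')^T(B_1x+T_1q)+(h')^TT_1x\ge-g^*-\delta nL(1+K).$$

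Hence the objective is at most $g^*+\varepsilon/2$ when $\delta=\varepsilon/(2(1+K)(1+nL))$.

Conversely, Lemma 5.2 gives an optimal solution of (5.1) with entries bounded by $K$. Round it to a grid of spacing $\delta\,2^{-\mathrm{poly}(N)}$. This gives a $\delta$-feasible point with objective at least $g^*-\varepsilon/2$.

A nondeterministic machine can guess a bounded grid point block by block, storing only the first block and the two most recent ones. It can thus test in polynomial space whether a $\delta$-feasible grid point reaches a given objective. Savitch's theorem [Savitch, 1970] and binary search complete the proof. □

### 5.3 Approximation in Quasi-Polynomial Time

For a constant error, only a few periods matter. We find them by letting each agent propose periods, and we measure progress by entropy. The potential argument is the one used in correlation rounding [Raghavendra and Tan, 2012].

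For $D\mid L$, let $E_D$ average an $L$-periodic sequence over all shifts by multiples of $D$. This turns $L$-clocked frequencies into $D$-clocked ones, so Theorem 3.1 gives $E_DX_L=X_D$ and $E_DY_L=Y_D$.

Fix an optimal $x^*\in X_L$. Draw $j$ uniformly from $\mathbb Z_L$, and then draw a state-action pair from $(x^*)^{(j)}$. Let $\mathcal H(D)\in[0,\ln N]$ be the conditional entropy of that pair given $j\bmod D$. It does not increase when $D$ is replaced by a multiple.

**Lemma 5.4.** *For every $D\mid L$,*

$$g_D\ge g^*-\max_C\sqrt{2\big(\mathcal H(D)-\mathcal H(\mathrm{lcm}(D,d_C))\big)},$$

*where $C$ ranges over the MECs of agent 2.*

*Proof.* Choose $y\in Y_L$ such that $E_Dy$ is optimal for agent 2 in the game defining $g_D$. Split $y=\sum_Cy_C$ by MECs. Each part satisfies $T_2y_C=0$, so all the vectors $y_C^{(j)}$ have the same mass $w_C$, and $\sum_Cw_C=1$.

Put $D_C=\mathrm{lcm}(D,d_C)$ and $\tilde y=\sum_CE_{D_C}y_C$. Shifts commute with $T_2$, so $T_2\tilde y=0$. By Lemma 3.2(1), $B_2(y-\tilde y)$ sums to zero on each track. Lemma 3.2(3) then supplies a correction to the witness of $y$, so $\tilde y\in Y_L$.

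The averaging operators are self-adjoint projections. Therefore

$$g^*\le F(x^*,\tilde y)=\sum_CF(E_{D_C}x^*,y_C)\le F(E_Dx^*,E_Dy)+\sum_Cw_C\,\beta_C,$$

where $\beta_C$ is the mean over $j$ of $\|(E_{D_C}x^*)^{(j)}-(E_Dx^*)^{(j)}\|_1$.

The first term on the right is at most $g_D$. The mean Kullback–Leibler divergence of $(E_{D_C}x^*)^{(j)}$ from $(E_Dx^*)^{(j)}$ equals $\mathcal H(D)-\mathcal H(D_C)$. The inequalities of Pinsker and Jensen give $\beta_C^2\le2(\mathcal H(D)-\mathcal H(D_C))$. □

**Theorem 5.5.** *For $\varepsilon\in(0,1)$, the value can be computed within $\varepsilon$ in time $N^{O(\log N/\varepsilon^2)}$.*

*Proof.* Let $k=\lceil2\ln N/\varepsilon^2\rceil$, and consider the following game of perfect information. Start with $D_0=1$. In round $i=0,\dots,k-1$, the maximizer names a MEC period $d$, the minimizer names a MEC period $d'$, and $D_{i+1}=\mathrm{lcm}(D_i,d,d')$. The payoff is $\frac1k\sum_{i<k}g_{D_i}$.

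Suppose the maximizer always names a period that attains the maximum in Lemma 5.4 for $D_i$. Whatever the minimizer does,

$$g_{D_i}\ge g^*-\sqrt{2(\mathcal H(D_i)-\mathcal H(D_{i+1}))}.$$

The entropy differences sum to at most $\ln N$. By concavity, the payoff is at least $g^*-\sqrt{2\ln N/k}\ge g^*-\varepsilon$. With the agents exchanged, the same argument lets the minimizer hold the payoff to $g^*+\varepsilon$.

The algorithm evaluates this game by backward induction, which requires no knowledge of $x^*$. There are at most $n^{2k}$ plays, and each $g_{D_i}$ is the optimum of (5.1) with $D_i\le n^{2k}$. □

## 6 Conclusion

We determined the cost of removing aperiodicity from zero-sum average-reward DEC$_2$-MDPs with unrestricted policies. The mathematical programming approach survives once a clock modulo the joint period is added. In the worst case, no exact algorithm improves on it by more than a constant factor in the exponent. Approximation is PSPACE-complete at inverse-polynomial error and takes quasi-polynomial time at constant error.

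Theorems 4.5 and 4.6 use a passive second agent, so they also apply to the cooperative model. There, fixing one agent's stationary policy leaves an ordinary MDP of polynomial size in the aperiodic case. Without aperiodicity, even approximating an unrestricted best response to inverse-polynomial error is PSPACE-hard.

Some questions remain. Theorem 4.4 uses decisions by both agents to cancel an offset, and we do not know whether comparing the value with a threshold stays EXPTIME-hard when one agent is passive. Theorem 4.5 uses exponentially small transition probabilities written in binary, and we have not treated unary encodings. All our reductions use states outside the end components, and the complexity of processes without such states is open.
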